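# How Much Can the Shell Game Compute? Tracking $k$ Objects Is Complete for Width $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

The shell game is a basic test of whether a model can maintain state over a video. Liu and Lee (2026) proved that tracking $k$ identical objects is $\mathbf{NC}^1$-complete for each fixed $k\ge5$. We determine the complexity of the problem when $k$ need not be fixed. For every polynomially bounded $k(n)\ge5$, tracking $k$ objects is complete, under projections, for polynomial-size branching programs of width $k$. The obstacle is that a shuffle is reversible, whereas a program may erase information. We remove erasure at no cost in width: a branching program of size $s$ and treewidth $\tau$ is simulated by a permutation program on $k$ points of length $s^{O(\log(2+\tau/k))}$, for any $k\ge5$. Barrington's theorem and the logspace-hardness of permutation products are the two ends of this statement. Hardness persists for random shuffles and a single target, at any inverse-polynomial advantage over guessing.

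## 1 Introduction

A viewer of the shell game must follow one of several identical cups through a sequence of swaps. Liu and Lee (2026) found that Vision-Language Models (VLMs) are close to chance on this task. They also proved that the decision problem $\mathrm{TRACK}_k$ is $\mathbf{NC}^1$-complete for fixed $k\ge5$. Fixed-depth, log-precision transformers therefore cannot solve it unless $\mathbf{TC}^0=\mathbf{NC}^1$.

That theorem gives five cups and five thousand cups the same complexity, and it does not apply when the number of objects grows with the video. A viewer who follows one of $k$ cups needs $k$ states of memory. We ask whether the converse holds: can $k$ cups carry out every polynomial-length computation that uses $k$ states?

The difficulty is that a computation can merge two states, while two cups never merge. The classical ways of removing merges pay either in length or in the number of objects. For a branching program of width $w$ and size $s$, they give the first three rows below.

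| Method | Objects | Permutations applied |
|---|---|---|
| Recursive halving, then Barrington (1989) | $5$ | $s^{O(\log w)}$ |
| Euler tour (Cook and McKenzie, 1987) | $O(s)$ | $s^{O(1)}$ |
| Ben-Or and Cleve (1992), over a matrix ring | $2^{O(w)}$ | $s^{O(1)}$ |
| **This paper** | $\max(5,w)$ | $s^{O(1)}$ |

For example, take width $\log^2 n$ and size polynomial in $n$. The earlier methods need superpolynomial length or at least polynomially many objects. We use polynomial length and $\log^2 n$ objects.

**Contributions.**

- We prove that $\mathrm{TRACK}_k$ is complete for width-$k$ branching programs, for every polynomially bounded $k(n)\ge5$ (Theorem 1). Constant $k$ gives the theorem of Liu and Lee.
- We prove a trade-off between objects and length for programs of any treewidth (Theorem 2). In particular, at every width $k(n)\ge 5$, polynomial-length permutation programs are exactly as powerful as general branching programs. To our knowledge, this equality was known only for constant width and for unrestricted polynomial width.
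- We extend the hardness to independent random swaps, a single target, and any inverse-polynomial advantage over chance (Theorem 3).

## 2 Task Formulation

All complexity classes are non-uniform. We write $[k]=\{1,\dots,k\}$, take $\log$ to base 2, and compose maps from right to left. We use the tracking problem of Liu and Lee, but allow its parameters to grow.

**Definition 1 (Visual Entity Tracking, $\mathrm{TRACK}_k$).** The input is a video $(F_0,\dots,F_T)$ on an $H\times W$ grid that satisfies two conditions.

1. *Localization.* Every frame has exactly $k$ object centers. A Boolean formula of size polynomial in the frame size decides whether a given pixel is a center.
2. *Continuity.* For a given bound $d$, a center moves by $L_1$ distance at most $d$ per step, and centers in one frame are more than $2d$ apart.

Rank the centers of each frame lexicographically. By the triangle inequality, matching centers within distance $d$ defines a permutation $\pi_t\in S_k$ from the ranks in $F_t$ to the ranks in $F_{t+1}$. The task is to decide whether $\pi=\pi_{T-1}\cdots\pi_0$ is the identity.

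A *projection* is a map $x\mapsto V(x)$ in which each output bit is a constant, an input bit, or a negated input bit. A language $\mathcal L$ *reduces to* $\mathrm{TRACK}_k$ if, for each $n$, some projection sends $\{0,1\}^n$ to valid videos of size $n^{O(1)}$ with $k(n)$ objects, so that $\pi$ is the identity exactly when $x\in\mathcal L$.

**Definition 2 (Branching Programs).** A branching program is a directed acyclic multigraph with two sinks, *accept* and *reject*, and a start node that is not a sink. Each non-sink node reads one input bit and has one outgoing edge for each value of that bit. The *size* is the number of nodes. The *treewidth* is that of the underlying undirected graph. The program has *width* $w$ if its nodes form layers of at most $w$ nodes and every edge leads to the next layer. Width $w$ implies treewidth less than $2w$. We write $\mathbf{BP}[k]$ for the languages with polynomial-size programs of width $k(n)$.

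**Definition 3 (Permutation Programs).** A permutation program of length $\ell$ on $k$ points is a sequence $g_1(x),\dots,g_\ell(x)$ of even permutations of $[k]$, each depending on at most one bit of $x$. It *computes* the product $g_\ell\cdots g_1$. It *decides* a set of inputs if the product is the identity on that set and the cycle $(1\,2\,3)$ elsewhere.

Finally, a *chain* with state set $Q$ is a sequence $z_t=f_t(x,z_{t-1})\in Q$ with fixed $z_0$, where every predicate "$f_t(x,a)=b$" has a polynomial-size formula. The last state determines the answer. This models a chain of thought in which each step sees the whole input, the timestamp and the previous state, as when a model writes out the trajectory of one object.

## 3 Theoretical Analysis

**Theorem 1.** *For every polynomially bounded $k=k(n)\ge5$, $\mathrm{TRACK}_k$ is $\mathbf{BP}[k]$-complete. More precisely, the following are equivalent for a language $\mathcal L$.*

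1. *$\mathcal L$ reduces to $\mathrm{TRACK}_k$.*
2. *$\mathcal L$ is decided by polynomial-length chains with $O(k)$ states.*
3. *$\mathcal L$ has polynomial-size branching programs of treewidth $O(k)$.*
4. *$\mathcal L$ is decided by polynomial-length permutation programs on $k$ points.*
5. *$\mathcal L\in\mathbf{BP}[k]$.*

For constant $k\ge5$ we have $\mathbf{BP}[k]=\mathbf{NC}^1$ (Barrington, 1989). The union of the classes $\mathbf{BP}[k]$ over all polynomials $k$ is $\mathbf L/\mathrm{poly}$. Theorem 1 covers every growth rate in between. Its main step is the following simulation.

**Theorem 2.** *There is an absolute constant $c$ with the following property. For every $k\ge5$, the set accepted by a branching program of size $s$ and treewidth $\tau$ is decided by a permutation program on $k$ points of length*
$$\ell\le s^{\,c\log(2+\tau/k)}.$$
*This permutation program is realized by a projection to videos of $k$ objects on a $5\times3k$ grid, with $T\le4k^2\ell$.*

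*Proof Sketch.* An Euler tour turns the computation into a permutation. We cut the program recursively into pieces that the tour enters $O(\tau)$ times. Each piece is then described by a bijection from its entrances to its exits.

When two pieces are joined, the tour may pass between them about $\tau$ times. Resolving these passages by repeated squaring takes depth $\Theta(\log\tau)$ at each of $O(\log s)$ levels, which is too much. Instead, we give each passage a weight, namely its length in the tour, and approximate each bijection at every weight scale. A path contains few heavy passages, and its light passages are available at smaller depth. Balancing these two facts adds only constant depth per level (Lemmas 2 and 3).

The result is an expression of depth $O(\log s)$ in partial injections on $O(\tau)$ points. We split these into blocks of $\lfloor k/5\rfloor$ points (Lemma 4). We then simulate each operation by a group word of bounded length (Lemma 5). Appendix A contains the complete proofs of Theorems 1 and 2. ∎

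The bound $k\ge5$ in Theorem 2 cannot be lowered unless $\mathbf{ACC}^0=\mathbf{NC}^1$, because products in $S_4$ are computable in $\mathbf{ACC}^0$ (Barrington, 1989).

**Random Shuffles Are Hard.** Benchmarks draw swaps at random and ask about one target. A *random $N$-shuffle* is a video of $k$ objects in a row in which, $N$ times independently, a uniformly chosen adjacent pair is exchanged. Each exchange is rendered as in Lemma 6.

**Theorem 3.** *Let $k\ge5$. Let $Y$ be a function from videos to $[k]$ with $\Pr[Y=\pi(1)]\ge1/k+\varepsilon$ on a random $N$-shuffle, where $\varepsilon>0$. Let $P$ be a branching program on $n$ bits, and let $\ell$ be the length given by Theorem 2. Suppose that*
$$N\ge\ell\,\big\lceil k^3\big(k\ln k+\ln(2\ell/\varepsilon)\big)\big\rceil .$$
*Then acceptance by $P$ is a threshold function of $O(nk^2/\varepsilon^2)$ tests "$Y(V_j(x))=y_j$", where each $V_j$ is a projection and each $y_j$ is a constant.*

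The proof is in Appendix B. Fixed-depth, log-precision transformers lie in $\mathbf{TC}^0$ (Merrill and Sabharwal, 2023), so the next statement applies to them.

**Corollary 1.** *Suppose that, for some constant $a$ and all large $N$, a $\mathbf{TC}^0$ predictor has accuracy at least $1/k+N^{-a}$ on random $N$-shuffles.*

- *If $k\ge5$ is fixed, then $\mathbf{TC}^0=\mathbf{NC}^1$.*
- *If $k=\lfloor N^\gamma\rfloor$ with $0<\gamma<1/4$, then $\mathbf{TC}^0=\mathbf L/\mathrm{poly}$.*

*Proof.* In the first case, apply Theorem 3 to polynomial-size programs of width 5. In the second, apply it to any program of polynomial size $s$. Take $N$ to be a large enough polynomial that $k\ge s$ and the condition on $N$ holds. In both cases $\ell$, $N$ and the number of tests are polynomial in $n$. ∎

**More Objects Should Be Harder.** An unconditional proof that $\mathbf{BP}[k]\ne\mathbf{NC}^1$ would separate $\mathbf{NC}^1$ from $\mathbf L/\mathrm{poly}$. However, an argument of Cook and Mertz (2024) shows that the composition conjecture of Karchmer, Raz and Wigderson (1995) implies $\mathbf{BP}[k]\not\subseteq\mathbf{NC}^1$ whenever $k(n)\to\infty$. Appendix C gives the details. Under that conjecture, tracking leaves $\mathbf{NC}^1$ as soon as the number of objects tends to infinity, however slowly.

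## 4 Related Work

**Entity and State Tracking.** Liu and Lee (2026) adapted to video the word-problem view of state tracking (Merrill et al., 2024). Petty et al. (2026) grade state-tracking tasks by the structure of a fixed finite monoid. Ye et al. (2026) solve the shell game empirically by adding recurrence to a VLM. Our classification allows the state space to grow with the input.

**Reversible Simulation.** Barrington (1989) introduced the commutator simulation that Lemma 5 extends from bits to partial injections. Ben-Or and Cleve (1992) gave its analogue over rings. The Euler tour is due to Cook and McKenzie (1987), and Lange et al. (2000) used it to make space-bounded machines reversible. Applied to a layered program, the tour must remember its current layer, so its width depends on the length. Repeated reading of the input is essential to our result, since permutation programs are exponentially weaker in the read-once setting (Lee et al., 2023).

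We use the balanced tree decompositions of Bodlaender (1989). Passing a size budget through a recursion resembles the parity-game algorithm of Parys (2019). The main new ingredient is Lemma 2, which contracts weighted paths with constant added depth and no added points.

**Average-Case Hardness.** The randomization in Theorem 3 is that of Kilian (1988). Miles and Viola (2013) studied the average-case hardness of group products. He et al. (2026) applied it to transformers on uniformly random words over a fixed group. Theorem 3 combines this technique with Theorem 2 to treat adjacent swaps, one target, and growing $k$.

## 5 Limitations and Future Work

The results are asymptotic, and we have not optimized $c$. They do not cover three or four cups. The consequences for transformers rest on unproved class separations, as do those of Liu and Lee. The construction in Theorem 2 is explicit once a tree decomposition is given, but Theorem 3 fixes random choices non-uniformly. We do not know whether the exponent in Theorem 2 can be reduced to $O(1+\log\tau/\log k)$. That would give $\mathbf{BP}[k^2]=\mathbf{BP}[k]$, whereas Theorem 1 absorbs only constant factors in the width.

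## 6 Conclusion

Up to a polynomial change in length, shuffling $k\ge5$ identical objects has exactly the power of computing with $k$ states. This holds for every polynomially bounded $k$, and $\mathbf{NC}^1$-completeness is the constant case. The same hardness applies to predicting one target slightly better than chance on sufficiently long random shuffles.

## Appendix A. Proofs of Theorems 1 and 2

### A.1 Membership

**Lemma 1.** *In Theorem 1, (1) implies (2), and (2) implies (3).*

*Proof.* The predicate $\pi_t(a)=b$ says that some two pixels within distance $d$ are the center of rank $a$ in $F_t$ and the center of rank $b$ in $F_{t+1}$. Ranks are obtained by counting centers, and counting is in $\mathbf{NC}^1$. So the predicate has a polynomial-size formula in the video, and hence in $x$.

Use the states $[k]$ and one absorbing failure state. For each $a\in[k]$ in turn, set the state to $a$, apply $\pi_0,\dots,\pi_{T-1}$, and fail unless the result is $a$. This proves (2).

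Now take a chain with state set $Q$. By Barrington's theorem, each predicate $f_t(x,a)=b$ has a width-5 program of polynomial length. Pad these programs to equal length. From state $a$, test the candidates $b$ in turn, using five nodes per layer. When a test succeeds, move to a track reserved for $b$ and wait there until step $t$ ends. The resulting program has polynomial size and width at most $6|Q|$. This proves (3). ∎

### A.2 Expressions in Partial Injections

We view a partial injection $A$ on $[M]$ as the set of arcs $a\to A(a)$. These arcs form disjoint paths and cycles. A *maximal path* is a component that is a path with at least one arc.

An *expression on $[M]$* is a formula whose value, for each input $x$, is a partial injection on $[M]$. Its leaves have depth 0 and are partial injections that depend on at most one bit of $x$. Each of the following operations adds 1 to the depth:

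- the composition $AB$;
- the inverse $A^{-1}$;
- the complement $\neg A$, which is the identity on $[M]\setminus\operatorname{dom}A$;
- the union $A\sqcup B$, allowed only if, for every $x$, the two domains are disjoint and the two images are disjoint.

For a power of two $r\ge4$, define
$$A^{[r]}=\bigsqcup_{j=1}^{r}\,(\neg A)\,A^j\,\big(\neg(A^{-1})\big).$$
The $j$th term maps the first point of each maximal path with exactly $j$ arcs to its last point. The union is therefore allowed. Thus $A^{[r]}$ contracts each maximal path with at most $r$ arcs to a single arc, and discards everything else. With balanced products and unions,
$$\operatorname{depth}A^{[r]}\le\operatorname{depth}A+2\log r+2.\tag{1}$$

Suppose the arcs of $A$ have weights at least 1, where both $A$ and the weights may depend on $x$. A *$j$-approximation* of $A$ is an expression whose value, for every $x$, is a subset of $A$ that contains all arcs of weight at most $2^j$.

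**Lemma 2 (Weighted contraction).** *Let $\Delta\ge0$. Suppose that, for every $j\ge0$, $A$ has a $j$-approximation $A_j$ of depth at most $\Delta+18j$. Then for every $i\ge0$ there is an expression $K$ of depth at most $\Delta+18i+9$ such that, for every $x$:*

*(a) each arc of $K$ joins the two ends of a nonempty directed walk in $A$;*

*(b) $K$ maps the first point of each maximal path of $A$ of total weight at most $2^i$ to its last point.*

*Proof.* Put
$$j_t=i+1-2^t,\qquad r_t=2^{2^{t+1}}.$$
Let $t^*\ge1$ be the least $t$ with $j_t<0$. Start from $G_{t^*}=K_{t^*}=\emptyset$. For $t=t^*-1,\dots,0$, define
$$B_t=A_{j_t}(\neg G_{t+1}),\qquad G_t=G_{t+1}\sqcup B_t,\qquad K_t=(K_{t+1}\sqcup B_t)^{[r_t]}.$$
We take $K=K_0$.

*The unions are allowed.* We show by downward induction that $G_t\subseteq A$, and that each arc of $K_t$ joins the ends of a nonempty walk in $G_t$. The maps $G_{t+1}$ and $B_t$ are subsets of the injection $A$ with disjoint domains, so their images are disjoint too. By induction, the domain and image of $K_{t+1}$ lie in those of $G_{t+1}$. Both unions are therefore allowed. Each arc of $K_t$ comes from a concatenation of walks in $G_t$, which completes the induction and proves (a).

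Also $G_t\supseteq A_{j_t}$ for $t<t^*$. Hence every arc of $A$ outside $G_t$ has weight greater than $2^{j_t}$. This remains true for $t=t^*$, because weights are at least 1.

*Light paths are contracted.* Fix $x$ and a maximal path $\Gamma$ of $A$ of weight at most $2^i$. No arc of any map above joins two components of $A$, so we may restrict all the maps to $\Gamma$. We claim that $K_t$ then has exactly one arc for each maximal path of $G_t$, joining its ends. This holds for $t=t^*$.

Assume the claim for $t+1$. Then $K_{t+1}\sqcup B_t$ is obtained from $G_t$ by contracting each maximal path of $G_{t+1}$. Its maximal paths therefore have the same ends as those of $G_t$.

Let $\nu$ be the number of arcs of $B_t$ on $\Gamma$. Each weighs more than $2^{j_{t+1}}$, so
$$\nu<2^{\,i-j_{t+1}}=r_t/2 .$$
No two arcs of $K_{t+1}$ are consecutive, since they come from maximal paths. A path of $K_{t+1}\sqcup B_t$ thus has at most $2\nu+1<r_t$ arcs. So all of its maximal paths are contracted, and the claim holds for $t$.

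Finally, $G_0\supseteq A_i$ contains every arc of $\Gamma$. The claim for $t=0$ gives (b).

*Depth.* Let $\delta_t$ be the larger of the depths of $G_t$ and $K_t$, so that $\delta_{t^*}=0$. By (1),
$$\delta_t\le\max(\delta_{t+1},\,\Delta+18j_t)+3+(2^{t+2}+2)\le\max(\delta_{t+1},\,\Delta+18j_t)+9\cdot2^t.$$
Unrolling this recurrence gives
$$\delta_0\le\max_{0\le t<t^*}\big[\Delta+18(i+1-2^t)+9(2^{t+1}-1)\big]=\Delta+18i+9.\qquad∎$$

### A.3 From Branching Programs to Expressions

We use the following theorem of Bodlaender (1989). A graph with $s$ vertices and treewidth $\tau$ has a rooted binary tree decomposition of depth $O(\log s)$ whose bags have at most $3\tau+3$ vertices. The implied constant is absolute.

**Lemma 3.** *Let $P$ be a branching program of size $s$ and treewidth $\tau$, and let $M\ge12\tau+20$. There is an expression on $[M]$ of depth $O(\log s)$ whose value is $\emptyset$ if $P$ accepts $x$, and $\{1\to1\}$ otherwise. The implied constant is absolute.*

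*Proof.* *Clusters.* Take the decomposition above, and assign each edge of $P$ to a bag containing both of its ends. Below each bag, hang a balanced binary tree whose leaves are the edges assigned to that bag. Split each tree node with three children into two binary nodes. Delete subtrees containing no edge of $P$, and suppress tree nodes with one child.

Since $P$ has at most $2s$ edges, this yields a binary tree of height $O(\log s)$ whose leaves are the edges of $P$. A *cluster* is the set of edges below a node of this tree. If a node of $P$ meets edges both inside and outside a cluster, then it lies in the bag from which that tree node arose. There are thus at most $3\tau+3$ such nodes for each cluster. Order the edges from left to right, so that every cluster is an interval.

*The tour.* A *dart* is a pair $(v,e)$, where $v$ is an end of the edge $e$. Add two *markers*, which are darts belonging to no edge: $\alpha$ at the start node and $\beta$ at the accepting sink. Let $\rho$ permute the darts at each node cyclically, in the edge order, with any marker last.

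An edge is *active* on $x$ if its label equals the bit read at its tail. Let $\iota_x$ exchange the two darts of every active edge, and put $\theta_x=\rho\,\iota_x$.

The active edges form a forest, because $P$ is acyclic and each node has at most one active outgoing edge. Multiplying a permutation by a transposition of points from two different cycles merges those cycles. Adding the active edges one at a time therefore shows that each cycle of $\theta_x$ consists of the darts at the nodes of one tree. Hence $P$ accepts $x$ exactly when $\alpha$ and $\beta$ lie on the same cycle.

*Passages through a cluster.* Identify a cluster $C$ with the set of darts of its edges. Since $\iota_x(C)=C$, we have $\theta_x(C)=\rho(C)$. So the tour enters and leaves $C$ at the sets
$$\operatorname{In}(C)=C\setminus\rho(C),\qquad\operatorname{Out}(C)=\rho(C)\setminus C,$$
which do not depend on $x$.

The darts of $C$ at a node are consecutive under $\rho$. Each node therefore contributes at most one dart to $\operatorname{In}(C)$, and it contributes none unless it has darts both inside and outside $C$. Allowing for the two markers,
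$$|\operatorname{Out}(C)|=|\operatorname{In}(C)|\le3\tau+5.$$

For $a\in\operatorname{In}(C)$, let $j\ge1$ be least with $\theta_x^j(a)\notin C$. Put $\Phi_C(a)=\theta_x^j(a)$, and give this arc weight $j$. Then $\Phi_C$ is a bijection from $\operatorname{In}(C)$ to $\operatorname{Out}(C)$, and all its weights are at most $4s$.

Let $C$ have children $C'$ and $C''$, and put $A=\Phi_{C'}\sqcup\Phi_{C''}$. The domains lie in the disjoint sets $C'$ and $C''$. The images lie in the disjoint sets $\rho(C')$ and $\rho(C'')$. So this union is allowed.

A passage through $C$ is an alternating sequence of passages through $C'$ and $C''$. Consequently each $a\in\operatorname{In}(C)$ is the first point of a maximal path of $A$. This path ends at $\Phi_C(a)$, which is its only point outside $C$. Its total weight is the weight of the arc $a\to\Phi_C(a)$.

*Approximating the passages.* We claim that if $C$ has height $h$, then for every $i\ge0$ the map $\Phi_C$ has an $i$-approximation of depth at most $14h+18i$. Here the darts of $\operatorname{In}(C)\cup\operatorname{Out}(C)$ are named by distinct elements of $[M]$, independently of $x$ and $i$.

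If $C$ is a single edge, then $\Phi_C$ depends on one bit and is a leaf.

Otherwise, the entrances and exits of $C'$ and $C''$ number at most $4(3\tau+5)\le M$. Give these darts distinct names in $[M]$. Convert each child's approximations to the new names by composing with constant maps on both sides, and take their union. For every $j$, this gives a $j$-approximation of $A$ of depth at most $14(h-1)+3+18j$.

Apply Lemma 2 with $\Delta=14(h-1)+3$. Restrict the domain of $K$ to $\operatorname{In}(C)$ and its image to $\operatorname{Out}(C)$, using two more compositions with constants. By (a), the result is a subset of $\Phi_C$. By (b), it contains every arc of weight at most $2^i$. Its depth is at most $\Delta+18i+9+2=14h+18i$, as claimed.

*The answer.* Let $R$ be the root cluster and take $i=\lceil\log4s\rceil$. The claim gives $\Phi_R$ exactly, in depth $O(\log s)$. The dart $\rho(\alpha)$ lies in $\operatorname{In}(R)$, and $\Phi_R(\rho(\alpha))$ is the first marker after $\alpha$ on its cycle. That marker is $\alpha$ exactly when $P$ rejects. Compose $\Phi_R$ with the constant maps $\{1\to\rho(\alpha)\}$ and $\{\alpha\to1\}$. ∎

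### A.4 From Expressions to Shuffles

For a partial injection $A$ on $[q]\times[m]$, define its *blocks* $A_{uv}$ on $[m]$ by setting $A_{uv}(b)=a$ exactly when $A(v,b)=(u,a)$.

**Lemma 4.** *If $A$ has an expression of depth $D$ on $[q]\times[m]$, then each block of $A$ has an expression on $[m]$ of depth at most $D(\lceil\log q\rceil+1)$.*

*Proof.* Blocks of leaves are leaves. For the operations, use
$$(AB)_{uv}=\bigsqcup_wA_{uw}B_{wv},\qquad(A\sqcup B)_{uv}=A_{uv}\sqcup B_{uv},$$
$$(A^{-1})_{uv}=(A_{vu})^{-1},\qquad(\neg A)_{vv}=\prod_u\neg A_{uv}.$$
The other blocks of $\neg A$ are empty. The first union is allowed, because either end of an arc of $AB$ determines its middle point, and hence determines $w$. Balance the $q$-fold unions and products. ∎

Let $A$ be a partial injection on $[m]$, and let $g$ be an even permutation of $[5]$. Define a permutation $g^A$ of $[m]\times[5]$ as follows. For each $a\in\operatorname{dom}A$, it sends the $j$th entry of the tuple
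$$\big((a,1),\,(a,2),\,(a,3),\,(a,4),\,(A(a),5)\big)$$
to the $g(j)$th entry. It fixes all other points. These tuples are disjoint, so $g^A$ is even and $g\mapsto g^A$ is a homomorphism. We identify a set $Z\subseteq[m]$ with the identity map on $Z$, and call the second coordinate of a point its *slot*.

**Lemma 5.** *There is an absolute constant $c_0$ such that, if $A$ has an expression of depth $D$ on $[m]$, then every $g^A$ is computed by a permutation program on $5m$ points of length at most $c_0^D$.*

*Proof.* A leaf needs one instruction. Programs can be concatenated. They can also be inverted, or conjugated by a fixed permutation, with no change in length. It therefore suffices to express each operation by words of bounded length in the permutations $g^A$ and $g^B$ of its arguments and in even constants, allowing conjugation by constants.

The cycles $(u\,v\,5)$ generate the alternating group on $[5]$. Moreover, each $(u\,v\,5)^A$ is conjugate to $(1\,2\,5)^A$ by a fixed permutation of the first four slots. So for each new map it is enough to produce the permutation for $(1\,2\,5)$. For a set, all five slots may be permuted, and any one 3-cycle is enough.

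*Union.* We have $g^{A\sqcup B}=g^Ag^B$.

*Domain and complement.* We have $(1\,2\,3)^{\operatorname{dom}A}=(1\,2\,3)^A$. Then $g^{\neg A}=g^{[m]}(g^{-1})^{\operatorname{dom}A}$.

*Intersection of sets.* The commutator of $g^Z$ and $h^{Z'}$ is $[g,h]^{Z\cap Z'}$. For $g=(1\,2\,3)$ and $h=(3\,4\,5)$, the commutator $[g,h]$ is a 3-cycle.

*Transport.* For $j\in\{1,2,3\}$, let $\gamma_j=(j\,5\,4)$ and
$$\Lambda_j^A=(\gamma_j^{-1})^{[m]}\,\gamma_j^A .$$
For $a\in\operatorname{dom}A$, this sends $(a,j)$ through $(A(a),5)$ to $(A(a),j)$. It fixes every point whose slot lies in $\{1,2,3\}\setminus\{j\}$.

*Inverse.* Conjugate $(1\,2\,3)^A$ by $\Lambda_1^A\Lambda_2^A$. The result is the product of the cycles
$$\big((A(a),1)\ \ (A(a),2)\ \ (a,3)\big),\qquad a\in\operatorname{dom}A.$$
Exchanging slots 3 and 5 turns it into $(1\,2\,5)^{A^{-1}}$.

*Composition.* Let $Z=\operatorname{dom}A\cap\operatorname{dom}B^{-1}$. The earlier cases provide $(1\,2\,3)^Z$ and the transports for $B^{-1}$. Conjugate $(1\,2\,3)^Z$ by $\Lambda_1^{B^{-1}}\Lambda_2^{B^{-1}}\Lambda_3^{A}$. The result is the product of the cycles
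$$\big((B^{-1}(b),1)\ \ (B^{-1}(b),2)\ \ (A(b),3)\big),\qquad b\in Z.$$
Exchanging slots 3 and 5 turns it into $(1\,2\,5)^{AB}$.

None of these word lengths depends on $m$. ∎

**Lemma 6.** *For every permutation program of length $\ell$ on $k$ points, there is a projection to valid videos on a $5\times3k$ grid, with $T\le4k^2\ell$, such that $\pi$ is the product computed by the program.*

*Proof.* We use the swap gadget of Liu and Lee (2026) with $d=1$. Objects are single white pixels resting at $(3a,0)$ for $a\in[k]$. To exchange two neighbors, move the left one two steps up, three right and two down. At the same time, move the right one two steps down, three left and two up.

During vertical motion the two objects are three columns apart. During horizontal motion they are four rows apart. Every other object is at least three columns from both. The video is therefore valid.

Every permutation is a product of at most $\binom k2$ adjacent swaps. After padding with still frames, it has a clip of exactly $7\binom k2\le4k^2$ steps. Each instruction chooses between two such clips according to one input bit. Concatenating the clips gives a projection. ∎

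### A.5 Completing the Proofs

*Proof of Theorem 2.* Let $m=\lfloor k/5\rfloor\ge k/9$ and $q=\lceil(12\tau+20)/m\rceil$. Then $q=O(1+\tau/k)$. Apply Lemma 3 with $M=qm$, identifying $[M]$ with $[q]\times[m]$ so that the point $1$ becomes $(1,1)$.

By Lemma 4, the $(1,1)$ block of the result has an expression $E$ on $[m]$ of depth
$$D=O\big(\log s\cdot\log(2+\tau/k)\big).$$
Its value is $\emptyset$ on accepted inputs and $\{1\to1\}$ on rejected inputs.

By Lemma 5, $(1\,2\,3)^E$ has a program of length at most $c_0^D\le s^{c\log(2+\tau/k)}$ on $5m\le k$ points. The product is the identity on accepted inputs and one fixed 3-cycle on rejected inputs. Number the points so that this cycle is $(1\,2\,3)$, and let the other $k-5m$ points stay fixed. Lemma 6 supplies the video. ∎

*Proof of Theorem 1.* Lemma 1 gives (1)⇒(2)⇒(3). Theorem 2 gives (3)⇒(4), since $\tau/k$ is bounded. Lemma 6 gives (4)⇒(1). Following the point 1 through a permutation program gives (4)⇒(5). Finally, (5)⇒(3) holds because width $k$ implies treewidth less than $2k$. ∎

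## Appendix B. Proof of Theorem 3

*Mixing.* Bacher (1994) proved that the Laplacian of the Cayley graph of $S_k$ with respect to adjacent transpositions has least positive eigenvalue $2-2\cos(\pi/k)$, which is at least $4/k^2$. This graph is connected, bipartite and $(k-1)$-regular. So, apart from the simple eigenvalues $\pm1$, all eigenvalues of its random walk have modulus at most $1-k^{-3}$.

It follows that the product of $b$ random adjacent swaps is within total variation distance $\sqrt{k!}\,e^{-b/k^3}$ of the uniform distribution on permutations of sign $(-1)^b$.

By hypothesis, we can write $N=b_1+\dots+b_\ell$ with every $b_i\ge k^3(k\ln k+\ln(2\ell/\varepsilon))$. For each $b_i$, the distance above is at most $\varepsilon/(2\ell)$. Since $b_i\ge\binom k2$, every permutation of sign $(-1)^{b_i}$ has positive probability.

*One test.* Let $g_1,\dots,g_\ell$ be the program from Theorem 2, and let $g=g_\ell\cdots g_1$. Choose $r_0,\dots,r_\ell$ independently, with $r_i$ uniform among permutations of sign $(-1)^{b_1+\dots+b_i}$. In particular, $r_0$ is even. Put
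$$h_i=r_i\,g_i\,r_{i-1}^{-1}.$$
For each $i$ and each value of the bit read by $g_i$, sample $b_i$ random adjacent swaps conditioned on having product $h_i$. Let $V(x)$ be the concatenation of the clips selected by $x$, and put $y=r_\ell r_0^{-1}(1)$. Once the random choices are fixed, $V$ is a projection and $y$ is a constant.

Fix $x$. The permutations $r_0,h_1,\dots,h_\ell$ are independent, and each is uniform among permutations of its sign. Hence $V(x)$ is independent of $r_0$. Its distribution does not depend on $x$, and it is within distance $\varepsilon/2$ of a random $N$-shuffle. Therefore
$$p:=\Pr[Y(V(x))=\pi(1)]\ge1/k+\varepsilon/2,$$
and $p$ does not depend on $x$.

Since $\pi=r_\ell\,g\,r_0^{-1}$, we have $y=\pi(\sigma(1))$, where $\sigma=r_0\,g^{-1}r_0^{-1}$.

- If $P$ accepts, then $\sigma$ is the identity, and the test $Y(V(x))=y$ passes with probability $p$.
- If $P$ rejects, then $\sigma$ is a uniform 3-cycle independent of the video, because all 3-cycles are conjugate by even permutations when $k\ge5$. The test then passes with probability
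$$p'=\Big(1-\frac3k\Big)p+\frac3k\cdot\frac{1-p}{k-1}.$$

The gap between the two cases is
$$p-p'=\frac3k\cdot\frac{kp-1}{k-1}\ge\frac{3\varepsilon}{2k}.$$

*Amplification.* Run $O(nk^2/\varepsilon^2)$ independent tests, and accept if the fraction that pass exceeds $(p+p')/2$. By Hoeffding's inequality, the error probability on each input is below $2^{-n}$. Some fixed choice of the randomness is therefore correct on all inputs. ∎

## Appendix C. Unbounded Object Counts and $\mathbf{NC}^1$

Let $\mathsf D(f)$ be the least depth of a De Morgan formula for $f$. Let $f\diamond g$ denote $f$ applied to copies of $g$ on disjoint sets of variables. We assume the following form of the Karchmer–Raz–Wigderson conjecture: there is $\eta>0$ such that
$$\mathsf D(f\diamond g)\ge\eta\,\mathsf D(f)+\mathsf D(g)$$
whenever $g$ is non-constant and $\mathsf D(f)$ is sufficiently large. The proof below is that of Cook and Mertz (2024), with parameters chosen for small width.

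**Proposition 1.** *Under this conjecture, $\mathbf{BP}[k]\not\subseteq\mathbf{NC}^1$ whenever $k(n)\to\infty$.*

*Proof.* Let $m=m(n)\le\log n$ tend to infinity slowly enough that $(2m+2)^{m+1}\le k(n)$ for large $n$. By counting, some function $f$ on $m$ bits has $\mathsf D(f)\ge m/2$. Put $h=\lfloor\log n/\log m\rfloor$. The $h$-fold composition $f\diamond\dots\diamond f$ has at most $n$ variables. By the conjecture, it needs depth $\Omega(hm)=\omega(\log n)$.

Choose a field $\mathbb F$ of characteristic 2 with $m+2\le|\mathbb F|\le2m+2$, and let $\tilde f$ be the multilinear extension of $f$. The sum $\sum_{\lambda\ne0}\lambda^j$ equals 1 for $j=0$ and vanishes for $1\le j\le m$. Hence
$$\sum_{\lambda\ne0}\tilde f(\lambda u+z)=\tilde f(z)\qquad\text{for all }u,z\in\mathbb F^m.$$

Use $m+1$ registers over $\mathbb F$. We recursively add the value of a node of the composition tree to any chosen register, leaving the others unchanged. A leaf takes one read of the input. At an internal node, do the following for each $\lambda\ne0$:

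1. Multiply the other $m$ registers by $\lambda$.
2. Recursively add the values of the $m$ children to those registers.
3. Add $\tilde f$ of those registers to the chosen register.
4. Undo steps 2 and 1.

By the identity above, this has the required effect for any initial register contents. Each node makes at most $2m(2m+1)\le m^4$ recursive calls when $m\ge3$. The input is thus read at most $m^{4h}\le n^4$ times, in a fixed order. Taking register contents as states gives a polynomial-size branching program of width $|\mathbb F|^{m+1}\le k(n)$. ∎
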